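# Decentralized Minimizer Selection Under Local Data Poisoning Attacks Costs a Logarithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which minimizer a network finds when some of its local functions are poisoned and the minimizer is not unique. For strongly convex problems, the resilient averaging gradient descent (RAGD) algorithm of Mao, Data, Diggavi, and Tabuada locates the minimizer with an error linear in the attacked fraction $\epsilon$. Under the Polyak–Łojasiewicz (PL) inequality, it controls only the distance to the set of minimizers. For convex PL problems, we determine how closely the nodes can approach one particular minimizer that is specified by the clean objective. The optimal dimension-free error is of order $\epsilon\log(1/\epsilon)$. RAGD attains it when stopped at the right time, and no algorithm does better, whichever minimizer it aims for. If the clean local functions differ only by affine terms, the optimal order is $\epsilon\sqrt{\log(1/\epsilon)}$. In both cases, the linear law fails even at a constant condition number.**

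***Index Terms*—Data poisoning, decentralized optimization, lower bounds, Polyak–Łojasiewicz inequality, selection theorems.**

## I. Introduction

This article deals with networks whose nodes jointly minimize the average of their local functions after an adversary has replaced some of those functions. In learning problems, the average often has many minimizers. They fit the training data equally well but may behave differently on other inputs. An adversary who cannot increase the loss may therefore still profit from choosing the minimizer.

The main theorem of Mao et al. [1] leaves room for this. Its first part bounds the distance to the unique minimizer of a strongly convex function. Its second part, under the PL inequality, bounds the distance to the *set* of minimizers. Both bounds are linear in $\epsilon$. Can the second be strengthened to a bound on the distance to a minimizer that the adversary has no part in choosing?

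### A. Existing Work

The relevant results fall into three classes.

*Class one: Resilient optimization.* Guarantees against Byzantine or poisoned nodes concern the gradient norm or the loss [2]–[4], or the distance to a unique minimizer [1], [5]. They do not distinguish between minimizers.

*Class two: Stability and reproducibility.* Hardt et al. [6] bounded the effect of perturbations by using the nonexpansiveness of convex gradient steps. For gradient errors of size $\delta$, Ahn et al. [7] showed that two $\alpha$-accurate runs on a smooth convex problem can be kept within distance $O(\delta/\alpha)$, with a matching lower bound for methods that move in the span of their gradients; see also [8]. These bounds do not use the PL inequality.

Under that inequality, Polyak et al. [9] used early stopping to keep noisy gradient descent from traveling far. Charles and Papailiopoulos [10] obtained uniform stability of order $1/N$ with $N$ samples, under an extra assumption on which minimizers are chosen. They left open how to make such a choice.

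*Class three: Selections from convex sets.* The Steiner point picks a point of each compact convex set in $\mathbb R^n$ with a Lipschitz constant of order $\sqrt n$ in the Hausdorff distance. This order is optimal [11], [12]. That lower bound does not settle our question, because an algorithm sees the functions as well as their sets of minimizers.

### B. Our Contributions

Let $\kappa$ bound the dissimilarity of the local gradients, let $\mu$ be the PL constant, and let $R$ bound the initial distance to the minimizers. Put $\Gamma=\mu R/(\epsilon\kappa)$.

1. We prove that the optimal dimension-free error for convex PL problems is of order $(\epsilon\kappa/\mu)\log\Gamma$. The upper bound is a short combination of [1], [6], and [9]. The main result is the lower bound, which holds for randomized, centralized, and computationally unrestricted algorithms.
2. We prove that the optimal order is $(\epsilon\kappa/\mu)\sqrt{\log\Gamma}$ when the clean local functions differ by affine terms. The upper bound rests on a sharp selection lemma for convex sets indexed by Euclidean vectors.

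To our knowledge, both lower bounds and the selection lemma are new. Table I compares the guarantees.

**TABLE I. Dimension-free error, in units of $\epsilon\kappa/\mu$**

| | Global function | Distance measured to | Error |
|---|---|---|---|
| [1] | $\mu$-strongly convex | the minimizer | $O(1)$ |
| [1] | PL | the set of minimizers | $O(1)$ |
| Theorem 1, part 1 | convex, PL | a selected minimizer | $\Theta(\log\Gamma)$ |
| Theorem 1, part 2 | convex, PL, affine differences | a selected minimizer | $\Theta(\sqrt{\log\Gamma})$ |

### C. Article Organization

Section II states the problem. Sections III and IV give the upper bounds, and Section V gives the lower bounds and the main theorem. Section VI shows by example why RAGD must be stopped, and Section VII lists open questions. Proofs are in the Appendix.

## II. Preliminaries

### A. Notation

Norms are Euclidean or Hilbert norms. We write $\mathcal B(x,r)$ for a closed ball, $\mathcal D(x,K)$ for the distance from $x$ to a set $K$, and $S^*(f)$ for the set of minimizers of $f$. The minimum value is $f^*$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

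For $0<\mu\le L$, let $\mathcal C_n(\mu,L,R)$ be the class of convex $L$-smooth functions on $\mathbb R^n$ that have a minimizer in $\mathcal B(0,R)$ and satisfy the PL inequality

$$\tfrac12\|\nabla f(x)\|^2\ge\mu\,(f(x)-f^*)\qquad\forall x.$$

*Lemma 1 ([13]; see also [1, Lemma 11]):* Every $f\in\mathcal C_n(\mu,L,R)$ satisfies

$$f(x)-f^*\ge\tfrac\mu2\,\mathcal D(x,S^*(f))^2,\qquad \|\nabla f(x)\|\ge\mu\,\mathcal D(x,S^*(f)).\tag{1}$$

Conversely, a differentiable convex function with $f-f^*\ge\alpha\,\mathcal D(\cdot,S^*(f))^2$ satisfies the PL inequality with constant $\alpha/2$.

The converse follows from the convexity bound $f(x)-f^*\le\|\nabla f(x)\|\,\mathcal D(x,S^*(f))$.

### B. Problem Formulation

There are $p$ nodes, and the link from $i$ to $j$ has weight $a_{ij}$. Node $i$ has a clean local function $f_i:\mathbb R^n\to\mathbb R$. The global function is $f=\frac1p\sum_i f_i$. Using the average in place of the sum used in [1] only rescales $\mu$ and $L$.

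*Definition 1:* A *selection rule* assigns to each $f\in\mathcal C_n(\mu,L,R)$ a point $\operatorname{sel}(f)\in S^*(f)$.

Examples are the minimizer of least norm and the limit of gradient descent from the origin. The designer may choose any rule. As in [1], the target depends only on the clean global function.

### C. Attack Model

We use the model of [1]. Before the execution, the adversary chooses a set $S_b$ of nodes and replaces their functions by arbitrary differentiable functions. Every node then follows the protocol.

### D. Assumptions

*Assumption 1:* The graph is fixed and strongly connected, each node has a self-loop, and $(a_{ij})$ is doubly stochastic.

*Assumption 2:* For a known $0<\epsilon\le1/4$, we have $\sum_{i\in S_b}a_{ij}\le\epsilon$ for every $j$.

*Assumption 3:* For all $i,j$ and all $x$ in the working domain $\mathcal B(0,5R)$, we have $\|\nabla f_i(x)-\nabla f_j(x)\|\le\kappa$.

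*Assumption 4:* The global function lies in $\mathcal C_n(\mu,L,R)$, and every $f_i$ is $L_1$-smooth.

This is the PL setting of [1] with a convex global function. Summing Assumption 2 over $j$ gives $|S_b|\le\epsilon p$. Some results use one more assumption.

*Assumption 5:* Every difference $f_i-f_j$ of clean functions is affine.

For example, Assumption 5 holds in least squares when the nodes share their features and have their own labels. It places no restriction on the poisoned functions.

*Definition 2:* The *error* of an algorithm and a selection rule is the supremum of $\mathbb E\|\hat x_j-\operatorname{sel}(f)\|$, where $\hat x_j$ is the output of node $j$. The supremum is over all nodes, and over all clean functions and attacks that satisfy Assumptions 2–4. Let $\mathcal E_n$ be the infimum of the error over algorithms and rules in dimension $n$, and let $\mathcal E=\sup_n\mathcal E_n$. Define $\mathcal E^{\rm aff}$ in the same way with Assumption 5 added.

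Here an algorithm is any randomized map from the list of possibly poisoned functions to the outputs. It may know all the parameters. Throughout, we assume that

$$\Gamma=\frac{\mu R}{\epsilon\kappa}\ge16.$$

## III. Stopped RAGD Algorithm

RAGD [1, Algorithm 1] starts all nodes at the origin. In iteration $t$, the nodes perform $\tau$ rounds of averaging, after which node $j$ holds $x_j^\tau[t]$. They exchange gradients, filter them by [1, Algorithm 2], and take a step of size $\eta$. Let $\bar x[t]$ be the average of their estimates. We need only the following property, stated in our normalization.

*Lemma 2 ([1, Lemma 5 and Propositions 1 and 2]):* Let $\eta=1/L$ and $r>0$. There is a $\tau_0$, depending only on the graph and the parameters, with the following property. For $\tau\ge\tau_0$, as long as the iterates stay in the working domain, $\|x_j^\tau[t]-\bar x[t]\|\le r$ and

$$\bar x[t+1]=\bar x[t]-\tfrac1L\big(\nabla f(\bar x[t])-l[t]\big),\qquad \|l[t]\|\le c_\epsilon(\kappa+2L_1r)+L_1r,\tag{2}$$

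where $c_\epsilon=\big(2+\frac{3-4\epsilon}{(1-2\epsilon)^2}\big)\epsilon\le10\epsilon$.

*Stopped RAGD* uses $r=\epsilon\kappa/(L_1+\mu)$ and outputs $x_j^\tau[T]$, where

$$T=\Big\lceil\frac{4L}{\mu}\ln\frac{\Gamma}{16}\Big\rceil .$$

*Proposition 1:* Let $\operatorname{sel}(f)$ be the limit of gradient descent on $f$ from the origin with step size $1/L$. Under Assumptions 1–4, stopped RAGD satisfies

$$\|x_j^\tau[T]-\operatorname{sel}(f)\|\le64\,\frac{\epsilon\kappa}{\mu}\ln\Gamma\qquad\forall j.$$

Intuitively, the adversary can push the iterates sideways by about $\epsilon\kappa/\mu$ each time their distance to $S^*(f)$ is halved. The next two sections determine when another algorithm can keep these pushes from adding up.

## IV. Selection Under Affine Differences

### A. Description of the Rule

Under Assumption 5, the candidates for the global function are indexed by a Euclidean vector, namely their linear part. The following lemma takes advantage of this.

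*Lemma 3:* Let $(K_a)_{a\in I}$ be nonempty compact convex subsets of $\mathcal B(0,\varrho)$. Let $(\beta_a)_{a\in I}$ be Euclidean vectors such that

$$\mathcal D(x,K_b)\le\|\beta_a-\beta_b\|\qquad\forall a,b\in I,\ x\in K_a.\tag{3}$$

Let $\delta>0$, and let $k\ge0$ be an integer with $2^k\delta\ge\varrho$. Then there are points $x_a\in K_a$ such that

$$\|x_a-x_b\|\le4\delta\sqrt{k+1}\qquad\text{whenever }\|\beta_a-\beta_b\|\le\delta.$$

The proof turns the problem into one about reversible Markov chains. This duality, and the Markov type inequality used with it, come from Ball's work on Lipschitz extension [14]. We then alternate averaging and projection at $k$ time scales. The resulting corrections are almost orthogonal, which produces the square root.

### B. Performance

The nodes share their functions. They agree on one clean instance that is consistent with what they have received, and they output the point that Lemma 3 selects for it.

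*Proposition 2:* Under Assumption 1,

$$\mathcal E^{\rm aff}\le64\,\frac{\epsilon\kappa}{\mu}\sqrt{\log_2\Gamma}.$$

*Remark 1:* Proposition 2 identifies the achievable error. Unlike Proposition 1, it does not come with an efficient algorithm.

## V. Performance Limits of All Algorithms

Call the network *vulnerable* if some set of at least $\epsilon p/2$ nodes satisfies Assumption 2. The complete graph with uniform weights and $p\ge1/\epsilon$ is vulnerable. A condition of this kind is necessary for a lower bound, since on some graphs Assumption 2 forbids every attack.

*Lemma 4:* Let the network be vulnerable. Let $f,g\in\mathcal C_n(\mu,L,R)$ satisfy $\sup_x\|\nabla f(x)-\nabla g(x)\|\le\epsilon\kappa/2$. If $L_1\ge4L/\epsilon$, then every algorithm has error at least $\frac12\|\operatorname{sel}(f)-\operatorname{sel}(g)\|$. If $f-g$ is affine, this holds under Assumption 5 as well, and $L_1\ge L$ suffices.

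It remains to show that every rule separates some pair of nearby functions.

*Lemma 5:* There are absolute constants $\mu_0\in(0,1)$ and $C_1$ with the following property. For each $k\ge1$ there is an $n$ such that, for every selection rule on $\mathcal C_n(\mu_0,1,C_14^k)$, two members $f,g$ satisfy

$$\sup_x\|\nabla f(x)-\nabla g(x)\|\le C_1,\qquad\|\operatorname{sel}(f)-\operatorname{sel}(g)\|\ge k/8.$$

The idea is as follows. By convexity, a rule can be averaged over rotations, so it must pick the center of a sufficiently symmetric function. This device is familiar from the theory of the Steiner point [12]. We attach a symmetric function to each of two adjacent vertices of a tree. The functions have $k$ orthogonal blocks of coordinates, and block $j$ separates their centers by about $\sqrt j$. The total separation is of order $k$. The main work is to show that the gradients nevertheless differ by only a constant.

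*Lemma 6:* For each $k\ge1$ there is an $n\le3\cdot4^k$ such that, for every selection rule on $\mathcal C_n(1/52,1,3\cdot2^k)$, two members $f,g$ have an affine difference and satisfy

$$\|\nabla f-\nabla g\|=2,\qquad\|\operatorname{sel}(f)-\operatorname{sel}(g)\|\ge\sqrt k.$$

We can now state the main result.

*Theorem 1:* There are absolute constants $c,C>0$ such that the following holds. Consider a vulnerable network satisfying Assumption 1, and let $\epsilon\le1/4$, $\Gamma\ge16$, and $L\ge C\mu$.

1. If $L_1\ge4L/\epsilon$, then
$$c\,\frac{\epsilon\kappa}{\mu}\ln\Gamma\ \le\ \mathcal E\ \le\ C\,\frac{\epsilon\kappa}{\mu}\ln\Gamma,$$
and stopped RAGD attains the upper bound.
2. If $L_1\ge L$, then
$$c\,\frac{\epsilon\kappa}{\mu}\sqrt{\ln\Gamma}\ \le\ \mathcal E^{\rm aff}\ \le\ C\,\frac{\epsilon\kappa}{\mu}\sqrt{\ln\Gamma}.$$

*Remark 2:* The upper bounds hold for every $L_1$, and the assumptions of [1] impose no relation between $L_1$ and $L$. The lower bound in part 1 uses this freedom. Since $\mathcal E\ge\mathcal E^{\rm aff}$, part 2 rules out a linear law even when all local functions are convex and $L_1=L$.

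*Remark 3:* The dimension must grow with $\Gamma$ in the lower bounds. Selecting the Steiner point of $S^*(f)\cap\mathcal B(0,2R)$ gives $\mathcal E_n\le C\sqrt n\,\epsilon\kappa/\mu$, by the estimates in Appendix C. Our proof of part 2 uses dimension $O(\Gamma)$. That of part 1 uses a dimension exponential in a power of $\Gamma$.

*Remark 4:* Letting the target depend on a shared random seed does not help. The sets of minimizers in both constructions are compact and convex, so the expectation of a random selection is again a selection. Jensen's inequality then gives the same lower bounds.

## VI. Example

Take the complete graph on three nodes with uniform weights, and take $\epsilon=1/3$, which [1] permits. On $\mathbb R^2$, let

$$f_1=\tfrac12x_1^2+\tfrac\kappa2x_1,\qquad f_2=\tfrac12x_1^2-\tfrac\kappa2x_1,\qquad f_3=\tfrac12x_1^2.$$

The minimizers form the line $x_1=0$. Without an attack, RAGD keeps $x_2=0$.

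Now replace $f_3$ by $f_3-\kappa x_2/2$. The two honest gradients are at distance $\kappa$ from each other and at distance $\kappa/\sqrt2$ from the poisoned one. The filter of [1] removes one member of the farthest pair, hence an honest gradient, and averages the other two. Thus $x_2$ increases by $\eta\kappa/4$ in every iteration.

The iterates stay near the set of minimizers but leave every bounded set. The confinement to a ball described in [1, Remark 5] therefore does not extend to the PL case without stopping.

## VII. Conclusion

For convex PL problems, protecting the choice of minimizer costs a factor $\log\Gamma$ beyond the bound of [1] on the distance to the set of minimizers. The factor is $\sqrt{\log\Gamma}$ under affine differences. We do not know whether the latter can be attained efficiently. When $L_1=O(L)$ and $\epsilon\to0$, our bounds place the general factor between these two values but do not determine it.

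## Appendix

### A. Proof of Proposition 1 in Section III

Let $y_0=0$ and $y_{t+1}=y_t-\nabla f(y_t)/L$. For $z\in S^*(f)$, convexity and smoothness give the standard inequality

$$\|y_{t+1}-z\|^2\le\|y_t-z\|^2-\tfrac2L\big(f(y_{t+1})-f^*\big).$$

The distance to each minimizer is therefore nonincreasing, and $\|y_t\|\le2R$. By (1),

$$\mathcal D(y_t,S^*(f))\le R(1+\mu/L)^{-t/2}\le Re^{-\mu t/(4L)}.$$

All later iterates stay within this distance of the projection of $y_t$ onto $S^*(f)$. Hence they converge to a minimizer $\operatorname{sel}(f)$, and $\|y_t-\operatorname{sel}(f)\|\le2Re^{-\mu t/(4L)}$.

With our choice of $r$, (2) gives $\|l[t]\|\le\delta:=16\epsilon\kappa$. The map $x\mapsto x-\nabla f(x)/L$ is nonexpansive. By induction, for $t\le T$,

$$\|\bar x[t]-y_t\|\le\frac{t\delta}L\le\frac\delta\mu\Big(1+4\ln\frac{\mu R}\delta\Big)\le2R.$$

The last step uses $1+4\ln s\le2s$ for $s\ge1$. Since $r\le R$, the iterates stay in $\mathcal B(0,5R)$, so Lemma 2 applies at each step of the induction. At time $T$, the error is at most

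$$r+\frac\delta\mu\Big(3+4\ln\frac\Gamma{16}\Big)\le64\,\frac{\epsilon\kappa}\mu\ln\Gamma.\qquad\blacksquare$$

### B. Proof of Lemma 3 in Section IV

The product of the sets $K_a$ is compact, and each required inequality is a closed condition. We may therefore assume that $I$ is finite. Call $(a,b)$ *close* if $\|\beta_a-\beta_b\|\le\delta$.

By the minimax theorem, it suffices to fix a symmetric probability distribution $w$ on close pairs and to find points $y_a\in K_a$ with

$$\sum_{a,b}w_{ab}\|y_a-y_b\|^2\le16(k+1)\delta^2.\tag{4}$$

Put $m_a=\sum_bw_{ab}$ and discard the indices with $m_a=0$. Define

$$P_{ab}=\tfrac12\big(\mathbf 1_{a=b}+w_{ab}/m_a\big).$$

This stochastic matrix is self-adjoint for $\langle y,z\rangle_m=\sum_am_a\langle y_a,z_a\rangle$, and its spectrum lies in $[0,1]$. For every vector-valued $y$,

$$\sum_{a,b}m_a(P^t)_{ab}\|y_a-y_b\|^2=2\langle y,y-P^ty\rangle_m.$$

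In particular, the left side of (4) equals $4\langle y,y-Py\rangle_m$. Since $1-\lambda^t\le t(1-\lambda)$ on $[0,1]$, we also have

$$\sum_{a,b}m_a(P^t)_{ab}\|\beta_a-\beta_b\|^2\le t\delta^2.\tag{5}$$

Choose any $y^k_a\in K_a$ and set $z^k=y^k$. For $j=k-1,\dots,0$, let $y^j_a$ be the projection of $(P^{4^j}y^{j+1})_a$ onto $K_a$, and set

$$z^j=y^j-P^{4^j}y^{j+1}.$$

Convexity of $\mathcal D(\cdot,K_a)$ and (3) give $\|z^j_a\|\le\sum_b(P^{4^j})_{ab}\|\beta_a-\beta_b\|$. Jensen's inequality and (5) then give $\|z^j\|_m\le2^j\delta$. This bound also holds for $j=k$, by the choice of $k$.

Unrolling the recursion yields

$$y^0=\sum_{j=0}^kP^{s_j}z^j,\qquad s_j=\frac{4^j-1}3.$$

For $j\ge1$ we have $4^j=4(s_j-s_{j-1})$. Hence, for $0\le\lambda<1$,

$$\sum_{j=0}^k4^j\lambda^{2s_j}\le1+4\sum_{s\ge1}\lambda^{2s}\le\frac4{1-\lambda}.$$

Let $z^j_\lambda$ be the component of $z^j$ in the $\lambda$-eigenspace of $P$. By the Cauchy–Schwarz inequality,

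$$\langle y^0,y^0-Py^0\rangle_m=\sum_\lambda(1-\lambda)\Big\|\sum_j\lambda^{s_j}z^j_\lambda\Big\|_m^2\le4\sum_j4^{-j}\|z^j\|_m^2\le4(k+1)\delta^2.$$

Thus $y^0$ satisfies (4). $\blacksquare$

### C. Proof of Proposition 2 in Section IV

Split $\mathcal C_n(\mu,L,R)$ into classes of functions with affine differences. Within one class, put

$$K_f=S^*(f)\cap\mathcal B(0,2R),\qquad\beta_f=4\nabla f(0)/\mu.$$

We first check (3). Let $x\in K_f$ and $d=\|\beta_f-\beta_g\|/4$. Then $\|\nabla g(x)\|=\mu d$, so (1) gives a point $y\in S^*(g)$ with $\|x-y\|\le d$. Take $z\in S^*(g)\cap\mathcal B(0,R)$. The point $(Ry+dz)/(R+d)$ lies in $K_g$ and is within $4d$ of $x$.

Apply Lemma 3 in each class with $\varrho=2R$, $\delta=16\epsilon\kappa/\mu$, and $k=\lceil\log_2(\Gamma/8)\rceil$. This defines a rule $\operatorname{sel}$.

Let $(f_i)$ be the true clean instance and $(g_i)$ the consistent instance chosen by the nodes. They differ at no more than $2\epsilon p<p$ nodes, so they share a function $f_{i_0}=g_{i_0}$. Comparison with this function shows that each $f_i-g_i$ is affine, with gradient of norm at most $2\kappa$.

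Thus $f-g$ is affine and $\|\nabla f-\nabla g\|\le4\epsilon\kappa$, which means $\|\beta_f-\beta_g\|\le\delta$. The error is at most $4\delta\sqrt{k+1}$, and $k+1\le\log_2\Gamma$. $\blacksquare$

### D. Proof of Lemma 4 in Section V

Let $S_b$ satisfy Assumption 2 and have $b\ge\epsilon p/2$ members. In the first instance, every node holds $f$ and there is no attack. In the second, the nodes in $S_b$ hold $f+(p/b)(g-f)$ and the others hold $f$.

The second instance has global function $g$ and satisfies Assumption 3. Its local functions are $(4L/\epsilon)$-smooth. If $g-f$ is affine, they are convex and $L$-smooth, and they satisfy Assumption 5.

The adversary attacks the second instance by giving $f$ to every node in $S_b$. The output then has the same distribution in both instances. The triangle inequality completes the proof. $\blacksquare$

### E. Proof of Lemma 5 in Section V

*Step 1: Vectors attached to a tree.* Consider the infinite 3-regular tree, with path distance $d$ and compact space of ends $\Omega$. Given a root $a$, each end $\omega$ corresponds to a unique ray $a=\omega_0,\omega_1,\dots$.

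Fix $0<\theta\le1/100$ and put $\rho=\sqrt{1-\theta^2}$. Take unit vectors $w(b)$ in a Hilbert space, one for each vertex, with

$$\langle w(b),w(b')\rangle=\rho^{d(b,b')}.$$

This is Haagerup's kernel [15], and the following coordinates for it are classical [16]. For $b\ne a$, let $b^-$ be the parent of $b$, let $|b|=d(a,b)$, and define $e_b$ by

$$w(b)=\rho\,w(b^-)+\theta e_b.$$

Then $e_b$ is a unit vector orthogonal to $w(b')$ for every $b'$ outside the subtree of $b$. Hence $w(a)$ and the vectors $e_b$ are orthonormal. Starting from an orthonormal system, the same recursion shows that the vectors $w(b)$ exist.

We average along rays, as in the usual proof that the action on the boundary of a tree is amenable. Define

$$X_a(\omega)=\theta^2\sum_{s\ge0}\rho^sw(\omega_s)=w(a)+\theta\sum_{s\ge1}\rho^se_{\omega_s}.\tag{6}$$

Thus $\|X_a(\omega)\|\le\sqrt2$.

Fix a neighbor $a'$ of $a$. Let $\Omega_+$ be the set of ends whose ray from $a$ passes through $a'$. The first expression in (6) gives $X_a=\theta^2w(a)+\rho X_{a'}$ on $\Omega_+$, and $X_{a'}=\theta^2w(a')+\rho X_a$ elsewhere. The difference $Y=X_{a'}-X_a$ is therefore

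$$Y=\begin{cases}\big((1-\rho)X_a-\theta^2w(a)\big)/\rho&\text{on }\Omega_+,\\[2pt] \theta^2w(a')-(1-\rho)X_a&\text{elsewhere.}\end{cases}\tag{7}$$

Since $1-\rho\le\theta^2$ and $\rho\ge1/2$,

$$\|Y(\omega)\|\le5\theta^2.\tag{8}$$

For a measure $\sigma$ on $\Omega$, write $X_a\sigma$ and $Y\sigma$ for the integrals. Let $\sigma(b)$ be the mass of the rays from $a$ through $b$, and put

$$N(\sigma)^2=\sum_{b\ne a}\rho^{2|b|}\sigma(b)^2.$$

If $\sigma$ is a difference of two probability measures, then

$$\|X_a\sigma\|=\theta N(\sigma),\qquad\|Y\sigma\|\le15\theta^2N(\sigma).\tag{9}$$

The equality follows from (6). For the inequality, let $m=\sigma(\Omega_+)$, so that $|m|\le2N(\sigma)$. The restrictions $\sigma_\pm$ of $\sigma$ to $\Omega_+$ and to its complement have masses $\pm m$. By (6), $\|X_a\sigma_\pm\|\le|m|+\theta N(\sigma)$. Substituting in (7) gives $\|Y\sigma\|\le3\theta^2(2|m|+\theta N(\sigma))$, which implies (9).

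*Step 2: The two functions.* For $j=1,\dots,k$, put

$$\ell_j=100\cdot2^{2k-j},\qquad\theta_j=\sqrt j/\ell_j.$$

The numbers $\theta_j$ increase with $j$, are at most $1/100$, and satisfy $\sum_j\ell_j\theta_j^2\le1$. Carry out Step 1 with $\theta=\theta_j$ in a space $H_j$, obtaining $\rho_j$, $X^j_a$, $Y^j$, and $N_j$. Let $H=\bigoplus_jH_j$.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define curves in $H$ by

$$\gamma_{a,\omega}(t)=\big(\chi(t/\ell_j)\,\ell_jX_a^j(\omega)\big)_{j=1}^k.$$

The intervals $(\ell_j,2\ell_j)$ are disjoint. Thus each such curve $\gamma$ satisfies $\|\gamma'(t)\|\le C$ and $t\|\gamma''(t)\|\le C$, and it is constant near $0$. With $t=\|u\|$,

$$\nabla_u\langle u,\gamma(\|u\|)\rangle=\gamma(t)+\frac ut\langle u,\gamma'(t)\rangle.\tag{10}$$

The corresponding Hessian has norm at most $3\|\gamma'(t)\|+t\|\gamma''(t)\|\le C$. For a large enough absolute constant $C_0$, the function

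$$\psi_{a,\omega}(u)=\tfrac{C_0}2\|u\|^2+\langle u,\gamma_{a,\omega}(\|u\|)\rangle$$

is therefore $1$-strongly convex and $2C_0$-smooth. Define

$$\Psi_a=\max_{\omega\in\Omega}\psi_{a,\omega},\qquad F_a(x)=\max_u\{\langle x,u\rangle-\Psi_a(u)\}.$$

Since $\Psi_a$ is $1$-strongly convex, $F_a$ is convex and $1$-smooth.

Let $K_a$ be the closed convex hull of the points $\gamma_{a,\omega}(0)$, and let $h_a$ be its support function. We have $\psi_{a,\omega}(0)=0$ and $\nabla\psi_{a,\omega}(0)=\gamma_{a,\omega}(0)$. It follows that

$$h_a(u)+\tfrac12\|u\|^2\le\Psi_a(u)\le h_a(u)+C_0\|u\|^2.$$

Taking conjugates gives

$$\frac{\mathcal D(x,K_a)^2}{4C_0}\le F_a(x)\le\frac{\mathcal D(x,K_a)^2}2.\tag{11}$$

Hence $S^*(F_a)=K_a\subset\mathcal B(0,100\cdot4^k)$. By Lemma 1, $F_a$ satisfies the PL inequality with $\mu_0=1/(8C_0)$. Define $F_{a'}$ in the same way from the root $a'$.

*Step 3: The gradients differ by at most a constant.* Fix $x\in H$, and put

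$$u=\nabla F_a(x),\qquad u'=\nabla F_{a'}(x),\qquad\Delta=\|u-u'\|.$$

For a probability measure $\pi$ on $\Omega$, let $\psi_{a,\pi}=\int\psi_{a,\omega}\,d\pi$. We have $x\in\partial\Psi_a(u)\cap\partial\Psi_{a'}(u')$. The formula for the subdifferential of a maximum over a compact set gives probability measures $\pi,\pi'$ with

$$x=\nabla\psi_{a,\pi}(u)=\nabla\psi_{a',\pi'}(u'),\tag{12}$$

$$\psi_{a,\pi}(u)=\Psi_a(u),\qquad\psi_{a',\pi'}(u')=\Psi_{a'}(u').\tag{13}$$

Put $D_\pi=\psi_{a',\pi}-\psi_{a,\pi}$. By (8) and (10), for every probability measure $\pi$,

$$\|\nabla D_\pi\|\le C\sum_j\ell_j\theta_j^2\le C\quad\text{everywhere}.\tag{14}$$

Using strong convexity with (12), then (13), and then (14), we obtain

$$\begin{aligned}\Delta^2&\le\psi_{a,\pi}(u')-\psi_{a,\pi}(u)+\psi_{a',\pi'}(u)-\psi_{a',\pi'}(u')\\&\le D_{\pi'}(u)-D_\pi(u')\\&\le C\Delta+Z,\end{aligned}\tag{15}$$

where $Z=D_{\pi'}(u)-D_\pi(u)$. We claim that $Z\le C(1+\Delta)$. By (15), the claim implies $\Delta\le C$.

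If $\|u\|\ge2\ell_1$, all cutoffs vanish and $Z=0$. Otherwise, let $J$ be the largest index with $\|u\|<2\ell_J$. At $t=\|u\|$, the cutoffs equal $1$ for $j<J$ and $0$ for $j>J$. Only the $J$th can have a nonzero derivative.

Let $\sigma=\pi'-\pi$ and $N_j=N_j(\sigma)$. Then

$$Z\le2\ell_J\sum_{j\le J}\ell_j\|Y^j\sigma\|,\qquad\text{where }\ \ell_J\ell_j\theta_j^2=j\,2^{j-J}.$$

Applying (8) and (9), respectively, gives

$$Z\le40J,\qquad Z\le60\max_{j\le J}jN_j.\tag{16}$$

The first bound proves the claim when $J$ is at most an absolute constant. We may thus assume that $J$ is large. Put

$$M^2=\sum_{j<J}jN_j^2.$$

Since $\rho_j$ decreases with $j$, the numbers $N_j$ are nonincreasing. For $2\le j\le J$, it follows that $M^2\ge N_j^2\,j(j-1)/2$. Also $M\ge N_1$. Therefore

$$jN_j\le2M\qquad\forall j\le J,\tag{17}$$

and (16) gives $Z\le120M$.

To bound $M$, consider $V=\nabla\psi_{a,\pi'}(u)-\nabla\psi_{a,\pi}(u)$. By (12),

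$$V=\nabla\psi_{a,\pi'}(u)-\nabla\psi_{a,\pi'}(u')-\nabla D_{\pi'}(u'),$$

so $\|V\|\le C(1+\Delta)$.

On the other hand, $V$ is given by (10) with $\gamma=\int\gamma_{a,\omega}\,d\sigma$. By (9), $\ell_j\|X^j_a\sigma\|=\sqrt j\,N_j$. The first term in (10) therefore has norm at least $M$. The second has norm at most $C\sqrt J\,N_J$, which is at most $2CM/\sqrt J$ by (17).

Once $J$ exceeds an absolute constant, we get $\|V\|\ge M/2$. Thus $M\le C(1+\Delta)$, and the claim follows. We have proved that

$$\sup_x\|\nabla F_a(x)-\nabla F_{a'}(x)\|\le C.\tag{18}$$

*Step 4: The centers are far apart.* Let $\nu_a$ be the law of a uniformly random ray from $a$, and put $z_a=\int\gamma_{a,\omega}(0)\,d\nu_a$. Define $\nu_{a'}$ and $z_{a'}$ likewise.

We have $\nu_a(\Omega_+)=1/3$ and $\nu_{a'}(\Omega_+)=2/3$. By (8) and (9), block $j$ of $z_{a'}-z_a$ has norm

$$\ell_j\big\|X_a^j(\nu_{a'}-\nu_a)+Y^j\nu_{a'}\big\|\ge\ell_j\Big(\frac{\theta_j\rho_j}3-5\theta_j^2\Big)\ge\frac{\sqrt j}4.$$

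Summing the squares gives

$$\|z_a-z_{a'}\|\ge k/6.\tag{19}$$

*Step 5: Passage to finite dimension.* For each of the two roots and each block, truncate the last series in (6) at a finite depth. The estimates of Step 2 remain valid.

As the depth grows, the truncated $\Psi_a$ converges uniformly to the original, because all cutoffs vanish for $\|u\|\ge2\ell_1$. If two $1$-strongly convex functions differ by at most $\zeta$ everywhere, their minimizers are within $\sqrt{2\zeta}$. Applied to $\Psi_a-\langle x,\cdot\rangle$, this shows that the gradients $\nabla F_a$ converge uniformly. The centers converge too. The same holds for $a'$.

Fix a depth at which (18) holds with a larger absolute constant and (19) holds with $k/7$. Restrict both functions to the span of the finitely many vectors $w(a)$, $w(a')$, and $e_b$ that now occur, over both roots and all blocks. Identify this span with $\mathbb R^n$, and keep the same notation. By (11), both functions lie in $\mathcal C_n(\mu_0,1,100\cdot4^k)$.

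An automorphism of the tree that fixes $a$ permutes the vectors $e_b$ used for the root $a$. Extend this permutation by the identity on their orthogonal complement. The resulting orthogonal maps preserve $F_a$ and act transitively on the points $\gamma_{a,\omega}(0)$. Averaging over this finite group shows that $z_a$ is the only point of $K_a$ fixed by all of them. The same statement holds for $a'$.

*Step 6: Averaging the rule.* Let $F$ be $F_a$ or $F_{a'}$, with center $z_F$. For an orthogonal matrix $Q$, let $F^Q(x)=F(Q^Tx)$. The gradient of $F$ is continuous and equals $x/C_0$ outside a ball. Hence $Q\mapsto\nabla F^Q$ is continuous in the uniform norm, and the orbit of $F$ is compact.

To avoid assuming that $\operatorname{sel}$ is measurable, fix a Borel map $G\mapsto[G]$ from this orbit to a finite subset of it that changes gradients by at most $\zeta$. Using the Haar probability measure on the orthogonal group, put

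$$x_F=\int Q^T\operatorname{sel}([F^Q])\,dQ.$$

By (1) and convexity, $\mathcal D(x_F,S^*(F))\le\zeta/\mu_0$. By invariance of the measure, $x_F$ is fixed by every orthogonal symmetry of $F$. So is its projection onto $S^*(F)$, which must therefore be $z_F$. Thus $\|x_F-z_F\|\le\zeta/\mu_0$.

Subtracting the two integrals shows that, for some $Q$,

$$\big\|\operatorname{sel}([F_a^Q])-\operatorname{sel}([F_{a'}^Q])\big\|\ge k/7-2\zeta/\mu_0.$$

The gradients of these two functions differ by at most $C+2\zeta$. Taking $\zeta$ small and $C_1\ge\max\{100,C+1\}$ completes the proof. $\blacksquare$

### F. Proof of Lemma 6 in Section V

Let $m=4^k$. For $j=1,\dots,k$, split $\{1,\dots,m\}$ into $t_j=4^j$ groups of equal size. For $v\in\{\pm1\}^m$, let $u^j(v)\in\{\pm1\}^{t_j}$ list the products of the entries of $v$ over these groups. Define

$$K_v=\big\{(x^1,\dots,x^k):\ x^j\in[-1,1]^{t_j},\ \langle x^j,u^j(v)\rangle\ge t_j/2\ \ \forall j\big\}.$$

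Suppose that $v$ and $v'$ differ in $h$ entries, and let $x\in K_{v'}$. Then $\langle x^j,u^j(v)\rangle\ge t_j/2-2h$. Moving each $x^j$ a fraction $\min\{1,4h/t_j\}$ of the way to $u^j(v)$ produces a point of $K_v$. Summing two geometric series gives

$$\mathcal D(x,K_v)^2\le\sum_j\min\{4t_j,\ 64h^2/t_j\}\le43h.\tag{20}$$

Let $\mathcal P$ be the convex hull of the sets $K_v\times\{v\}$. It lies in dimension $n=m+\sum_jt_j\le3m$. We claim that, for every $v$ and every $z=(x,y)\in\mathcal P$,

$$m-\langle v,y\rangle\ge\tfrac1{24}\mathcal D(z,K_v\times\{v\})^2.\tag{21}$$

For $z\in K_{v'}\times\{v'\}$, the left side is $2h$, and the squared distance is at most $43h+4h$ by (20). The left side is affine in $z$ and the right side is convex, so (21) extends to $\mathcal P$.

Define the convex $1$-smooth functions

$$F_v(z)=\tfrac12\mathcal D(z,\mathcal P)^2-\langle v,y\rangle,\qquad z=(x,y).$$

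Completing the square gives

$$F_v(z)+\tfrac32m=\min_{z'=(x',y')\in\mathcal P}\Big\{\tfrac12\|z-(0,v)-z'\|^2+m-\langle v,y'\rangle\Big\}.$$

By (21) and the inequality $\frac12s^2+\frac1{24}t^2\ge\frac1{26}(s+t)^2$, we obtain

$$S^*(F_v)=K_v\times\{2v\},\qquad F_v-F_v^*\ge\tfrac1{26}\mathcal D(\cdot,S^*(F_v))^2.$$

Lemma 1 now shows that $F_v\in\mathcal C_n(1/52,1,3\cdot2^k)$.

Write $\operatorname{sel}(F_v)=(x(v),2v)$. Choose $v$ and an index $i$ independently and uniformly, and let $v'$ be $v$ with entry $i$ flipped. Fix $j$, and let $q$ be the group that contains $i$. Then $q$ is uniform and $u^j_q(v')=-u^j_q(v)$. Therefore

$$\mathbb E\big|x^j_q(v)-x^j_q(v')\big|\ge\mathbb E\big[u^j_q(v)\big(x^j_q(v)-x^j_q(v')\big)\big]=\frac2{t_j}\,\mathbb E\langle x^j(v),u^j(v)\rangle\ge1.$$

Applying Jensen's inequality and summing over $j$ gives $\mathbb E\|x(v)-x(v')\|^2\ge k$. Some pair $v,v'$ thus has selections at distance at least $\sqrt k$. For this pair, $F_v-F_{v'}$ is linear with gradient of norm $2$. $\blacksquare$

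### G. Proof of Theorem 1 in Section V

The upper bounds are Propositions 1 and 2.

For the lower bounds, take $k=\lfloor\log_4\Gamma\rfloor$. Let $(\mu',\delta',R')$ be $(\mu_0,C_1,C_14^k)$ in part 1 and $(1/52,2,3\cdot2^k)$ in part 2. Rescale functions by

$$F\longmapsto\frac\mu{\mu'}\lambda^2F(\cdot/\lambda),\qquad\lambda=\frac{\mu'\epsilon\kappa}{2\mu\delta'}.$$

In both cases $\lambda R'\le R$. Thus, if $L\ge\mu/\mu'$, the rescaling maps $\mathcal C_n(\mu',1,R')$ into $\mathcal C_n(\mu,L,R)$. It turns a gradient difference $\delta'$ into $\epsilon\kappa/2$, and it multiplies distances between minimizers by $\lambda$.

Any selection rule on $\mathcal C_n(\mu,L,R)$ induces one on $\mathcal C_n(\mu',1,R')$. Lemmas 4–6 then give $\mathcal E\ge\lambda k/16$ in part 1 and $\mathcal E^{\rm aff}\ge\lambda\sqrt k/2$ in part 2. Since $k\ge c\ln\Gamma$ and $\lambda\ge c\,\epsilon\kappa/\mu$, the theorem follows. $\blacksquare$

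## References

[1] Y. Mao, D. Data, S. Diggavi, and P. Tabuada, "Decentralized optimization resilient against local data poisoning attacks," *IEEE Trans. Autom. Control*, doi: 10.1109/TAC.2024.3424693.

[2] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," in *Proc. Int. Conf. Learn. Representations*, 2022.

[3] Y. Allouah, R. Guerraoui, N.Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," in *Proc. Adv. Neural Inf. Process. Syst.*, 2023.

[4] J. Peng, W. Li, S. Vlaski, and Q. Ling, "Topology-independent robustness of the weighted mean under label poisoning attacks in heterogeneous decentralized learning," 2026, arXiv:2601.02682.

[5] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," 2026, arXiv:2602.03329.

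[6] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," in *Proc. Int. Conf. Mach. Learn.*, 2016.

[7] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. I. Shamir, "Reproducibility in optimization: Theoretical framework and limits," 2022, arXiv:2202.04598.

[8] L. Zhang, J. Yang, A. Karbasi, and N. He, "Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization," 2023, arXiv:2310.17759.

[9] B. T. Polyak, I. A. Kuruzov, and F. S. Stonyakin, "Stopping rules for gradient methods for non-convex problems with additive noise in gradient," 2022, arXiv:2205.07544.

[10] Z. Charles and D. Papailiopoulos, "Stability and generalization of learning algorithms that converge to global optima," 2017, arXiv:1710.08402.

[11] K. Przesławski and D. Yost, "Continuity properties of selectors and Michael's theorem," *Michigan Math. J.*, vol. 36, 1989.

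[12] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, vol. 1. Amer. Math. Soc., 2000.

[13] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016.

[14] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geom. Funct. Anal.*, vol. 2, 1992.

[15] U. Haagerup, "An example of a non nuclear C\*-algebra, which has the metric approximation property," *Invent. Math.*, vol. 50, 1979.

[16] T. Pytlik and R. Szwarc, "An analytic family of uniformly bounded representations of free groups," *Acta Math.*, vol. 157, 1986.
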